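# Recovering Sparse Principal Subspaces with Thresholded Bernstein Filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse principal subspace estimation asks for the top-$k$ eigenspace of a $d\times d$ covariance matrix when that space involves only $s$ coordinates. For a general covariance, the known methods that use $\mathrm{poly}(s,\log d)$ samples and no warm start solve a semidefinite program. A recent combinatorial algorithm of Kumar, Sarkar, Tian and Zhang finds one vector of the eigenspace and leaves the whole space open. We settle this problem. For a constant eigengap and every $k$, our algorithm recovers the subspace from $n=O(s^2\log d)$ samples in $O(nd^2)$ time, and with more samples it attains the minimax rate $s(k+\log d)/n$. It avoids deflation by applying a polynomial approximation of the spectral projector, through a recursion that tolerates soft thresholding of every intermediate vector. With $(s^2\log d)^{1+\xi}$ samples, for any $\xi>0$, the dependence of the running time on $d$ becomes subquadratic. Given a weakly correlated initial subspace, it becomes linear.

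## 1 Introduction

Principal component analysis is a basic tool for reducing dimension, and sparsity is the usual way to make it work with fewer samples than variables. If the covariance is the identity plus sparse spikes, simple thresholding rules succeed [6, 7, 8, 9]. These rules can fail when the rest of the covariance is arbitrary [2].

The general model assumes only an eigengap and a sparse leading eigenspace [5]. A semidefinite program (SDP) solves it with $O(s^2\log d)$ samples [3, 4], at a high computational cost. Kumar, Sarkar, Tian and Zhang [2] gave the first combinatorial algorithm for this model with $\mathrm{poly}(s,\log d)$ samples and $d^2\,\mathrm{poly}(s,\log d)$ time. It returns a single vector. They also exhibit a barrier to finding the others by deflation: after an approximate eigenvector is projected out, the next eigenvector can be fully dense. This leaves the following question.

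> Can the whole sparse principal subspace of a general covariance be recovered without an SDP, in $d^2\,\mathrm{poly}(s,\log d)$ time, from as few samples as the SDP uses?

We answer yes for every constant eigengap. Our starting point is the analysis of linear transformers by Ren, Wang and Lee [1]. They observe that a mini-batch update with large $\ell_2$ noise can have small $\ell_\infty$ noise, which an $\ell_1$-proximal step then removes. They also track the distance of the iterates to a subspace containing the population dynamics, instead of the distance to the population trajectory. We need both ideas, because our iterates can be far from their population counterparts. Our contributions are as follows.

- **Filter:** We give a thresholded recursion that approximately applies the projector onto the sparse eigenspace to any vector. It needs only matrix-vector products that are accurate in $\ell_\infty$.
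- **Convergence and sample complexity:** We recover the subspace for every rank $k$. The first part of the algorithm uses $O(s^2\log d)$ samples, and the second converges at the minimax rate. For $k=1$ this also removes a factor $\log s$ from [2].
- **Transfer learning:** An initial subspace with correlation $\alpha$ replaces $s^2$ by $ks/\alpha^2$, up to logarithms, and makes the time linear in $d$.
- **Subquadratic time:** Slightly more samples give time $d^{2-\Omega(1)}\mathrm{poly}(s,\log d)$ with no initial subspace.

The table compares guarantees for constant eigengap and accuracy.

| Method | Output | Samples $n$ | Time |
|---|---|---|---|
| SDP [3, 4] | subspace | $s^2\log d$ | $d^4/\sqrt n$, as reported in [2] |
| Restarted truncated power method [2] | one vector | $s^2\log s\log d$ (for $k=1$) | $nd^2$ |
| Theorem 3.1 | subspace | $s^2\log d$ | $nd^2$ |
| Theorem 5.1, $0<\xi\le1$ | subspace | $(s^2\log d)^{1+\xi}$ | $d^{2-\xi/20}\mathrm{poly}(n)$ |

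### 1.1 Related works

**Sparse PCA.** Minimax rates for sparse subspaces are due to Vu and Lei [5] and Cai, Ma and Wu [8]. Under the planted clique conjecture, polynomial-time algorithms need $s^{2-o(1)}$ samples when $s\ll\sqrt d$, even for one spike [12, 13]. Thresholded power iterations converge from a good initialization [4, 7, 10], and our last stage is of this type. The streaming method of [11] needs no initialization, but its sample size grows with the effective rank. From [2] we borrow the use of fresh batches and of restarts from every coordinate vector.

**Polynomial filters.** Approximating a spectral projector by a matrix polynomial is a known technique [22]. It is combined with truncation in electronic structure calculations, where the matrix itself is sparse [23]. Here the matrix is dense, and truncation may delete a constant fraction of an iterate. Bernstein polynomials and the shrinkage property of soft thresholding [21] are classical. Our new step is to show that they work together.

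**Subquadratic algorithms.** Valiant [16] showed how to find unusually large correlations in subquadratic time, with refinements in [17, 18]. Pensia [15] brought this tool to robust sparse estimation. Iakovidis and Pensia [14] give fast algorithms, including subquadratic ones, for the problem of a sparse direction with large variance, without assuming a sparse eigenvector. To our knowledge, these works do not recover a principal subspace.

### 1.2 Outline of this paper

Section 2 defines the model, the filter and the algorithm. Section 3 states the main theorem and explains its proof. Sections 4 and 5 treat transfer learning and subquadratic time. Complete proofs are in the appendices.

## 2 Setup

**Notations.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $e_j$ for the coordinate vectors. For a number or a row vector $y$, let $\mathrm{soft}_\tau(y)=(1-\tau/\|y\|)_+\,y$, with $\mathrm{soft}_\tau(0)=0$. The map $\mathrm{Soft}_\tau$ applies this to each entry of a column vector or each row of a matrix. The symbol $C$ denotes a sufficiently large universal constant. Time is counted in arithmetic operations, and an $m\times m$ eigendecomposition is charged $O(m^3)$.

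### 2.1 Data-generating model: a sparse principal subspace

We observe independent copies of $x\in\mathbb R^d$. The matrix $\Sigma=\mathbb E xx^\top$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. Fix $1\le k<d$. Let $\Pi$ be the projector onto the top-$k$ eigenspace, and let $\Pi^\perp=I-\Pi$.

**Assumption 2.1.** For known integers $s\le d$ and $K\ge1$:

(a) **(Sub-Gaussian)** $\mathbb E e^{\langle u,x\rangle}\le e^{\|u\|^2/2}$ for all $u$. In particular, $\Sigma\preceq I$.

(b) **(Eigengap)** $\lambda_k-\lambda_{k+1}\ge1/K$.

(c) **($s$-sparse)** The set $S=\{j:\Pi e_j\ne0\}$ has at most $s$ elements.

**Remark.** This is Model 3 of [2] after dividing the data by its sub-Gaussian parameter $\sigma$. If their relative gap is $\gamma$, take $K=\lceil\sigma^2/(\gamma\lambda_k)\rceil$. The top $k$ eigenvalues may be unequal, and the remaining eigenvectors may be dense.

Throughout, $\delta\in(0,1/2)$ is the failure probability and $\ell=\log(2dK/\delta)$. For a batch of $B$ samples, $\hat\Sigma$ is the average of $xx^\top$ over the batch. For $Q\in\mathbb R^{d\times k}$ with orthonormal columns, define

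$$\mathrm{dist}(Q)^2=\|\Pi^\perp Q\|_F^2=\tfrac12\|QQ^\top-\Pi\|_F^2 .$$

### 2.2 The thresholded Bernstein filter

Let $A=I/4+\Sigma/2$, whose spectrum lies in $[1/4,3/4]$. Call a cut $\theta$ *admissible* if

$$\lambda_{k+1}(A)\le\theta-\frac1{8K}\qquad\text{and}\qquad\lambda_k(A)\ge\theta+\frac1{8K}.$$

The admissible cuts form an interval of length at least $1/(4K)$. Hence one lies in the grid $\Theta=\{\frac14+\frac{i}{4K}:i=0,\dots,2K\}$.

Given $\eta,\varepsilon\in(0,1)$, set

$$T=\Big\lceil32K^2\log\frac{\sqrt{2K}}{\eta}\Big\rceil,\qquad \tau=\frac{\varepsilon}{5T\sqrt s},\qquad B=\Big\lceil\frac{C\ell}{\tau^2}\Big\rceil. \tag{1}$$

The procedure $\mathrm{Filter}_\theta(u;\eta,\varepsilon)$ maintains vectors $w_{t,i}\in\mathbb R^d$. It starts from $w_{0,0}=u$, with $w_{t,i}=0$ unless $0\le i\le t$. At step $t=0,\dots,T-1$, it draws a fresh batch of size $B$ and puts $\hat A_t=I/4+\hat\Sigma/2$. For $i=0,\dots,t+1$ it computes

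$$g_{t,i}=w_{t,i-1}-w_{t,i},\qquad w_{t+1,i}=\mathrm{Soft}_{\tau\|g_{t,i}\|}\big(w_{t,i}+\hat A_tg_{t,i}\big). \tag{2}$$

The output is $\sum_{i\ge\theta T}w_{T,i}$. Each product with $\hat A_t$ is computed from the samples in $O(Bd)$ time.

### 2.3 Learning algorithm

Put $\varepsilon_0=10^{-4}/(K\sqrt s)$ and $m=\lceil\log_8(1/\varepsilon_0)\rceil$.

**Algorithm 1.** The input is $k,s,K,\delta$ and a target accuracy $\Delta$.

- **Stage 1.** For each $\theta\in\Theta$ and $j\in[d]$, start from $u_0=e_j$ and compute
$$u_r=\mathrm{Filter}_\theta\big(u_{r-1};\,2^{-r}/20,\;2^r\varepsilon_0\big),\qquad r=1,\dots,m.$$
All pairs $(\theta,j)$ share the same batches. Let $F_\theta$ contain those $j$ whose run ends with $\|u_m\|>5\varepsilon_0$. Let $F$ be the union of the sets $F_\theta$ that have size at most $s$.
- **Stage 2.** Draw $\lceil900CK^5s^2\ell\rceil$ fresh samples. Let $Q_0$ consist of the top $k$ eigenvectors of $\hat\Sigma_{FF}$, padded with zeros.
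- **Stage 3.** Put $R_t=\frac1{2\sqrt K}(1-\frac1{4K})^t$ and $\tau_t=R_t/(8K\sqrt s)$. For $t=0,1,\dots$, while $2R_t^2>\Delta$, draw $\lceil C(k+\ell)/\tau_t^2\rceil$ fresh samples. Let $Q_{t+1}$ be an orthonormal basis for the range of $\mathrm{Soft}_{\tau_t}(\hat\Sigma Q_t)$.

**Output:** the last iterate $Q$.

## 3 Results for learning from scratch

**Theorem 3.1.** *Let Assumption 2.1 hold and let $\Delta\in[e^{-d},1]$. With probability at least $1-\delta$, Algorithm 1 returns $Q$ with $\|QQ^\top-\Pi\|_F^2\le\Delta$. It uses at most $n_1$ samples in Stages 1 and 2 and at most $n_2$ in Stage 3, where*

$$n_1=\Theta(K^9s^2\ell),\qquad n_2=\Theta\!\left(\frac{K^3s(k+\ell)}{\Delta}\right).$$

*Its running time is $O(K^3n_1d^2+kn_2d)$.*

For constant $K$ and $\delta$, the first term is the sample size of the SDP, with no dependence on $k$. The second gives squared error $O(s(k+\log d)/n)$. This is the minimax rate when, for example, $2k\le s\le\sqrt d$ [5, 8].

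### 3.1 The population process

Without noise or thresholding, (2) gives

$$w_{t,i}=\binom ti A^i(I-A)^{t-i}u .$$

Along an eigenvector with eigenvalue $a$, the index $i$ therefore evolves like a binomial random walk with drift $a$. The output is $p(A)u$, where

$$p(a)=\mathbb P\big(\mathrm{Bin}(T,a)\ge\theta T\big).$$

This Bernstein polynomial is close to $1$ above the gap and close to $0$ below it, so $p(A)\approx\Pi$. A power $A^T$ would favor the first eigenvector over the $k$-th. The filter treats them alike, which is why no deflation is needed.

### 3.2 Stage 1: finding the support

The population vectors $w_{t,i}$ can be dense, so the thresholded run need not stay near them. Instead we use two facts about thresholding at the $\ell_\infty$ noise level. On $S$, it causes an error of at most $2\sqrt s$ times the threshold. Off $S$, its output is entrywise no larger in magnitude than the noiseless update.

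The second operation can change a vector a great deal, but it leaves the component in the range of $\Pi$ untouched. It remains to show that the other component cannot reach the indices $i\ge\theta T$. We run the Chernoff argument for the binomial tail in the weighted norm

$$\Big(\sum_i e^{2\beta i}\|w_{t,i}\|^2\Big)^{1/2}.$$

The recursion respects the eigenspace decomposition of this norm, and shrinking coordinates can only reduce it. So the tail bound survives thresholding (Lemma C.2).

Filtering $e_j$ then estimates $\|\Pi e_j\|$, which is zero for $j\notin S$. Accuracy of order $1/\sqrt s$ identifies nearly all the mass of $\Pi$, and it costs about $s^2\log d$ samples. Each call shrinks the unwanted component geometrically, so later calls can use smaller batches. This is how we avoid a factor of $\log s$.

### 3.3 Stage 2: learning the subspace

The set $F$ has at most $3Ks$ elements and carries almost all of $\Pi$. Ordinary PCA on $F$ gives $\mathrm{dist}(Q_0)^2\le1/(4K)$. Taking a union over $\Theta$ means that we need not know where the gap lies.

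### 3.4 Stage 3: final convergence

Near the target, a block power step with row thresholding reduces our bound on $\mathrm{dist}$ by a factor $1-1/(4K)$. The batches grow geometrically as the error falls, which gives the bound on $n_2$.

## 4 Results for transfer learning

Ren, Wang and Lee [1] show that a weakly correlated pretrained model lets their learner skip its expensive first stage. The filter gives a similar conclusion here. The initial matrix $H$ below is fixed independently of the samples and need not be sparse.

**Theorem 4.1.** *In the setting of Theorem 3.1, suppose we are given $H\in\mathbb R^{d\times k}$ with columns of norm at most one, and $\alpha\in[1/d,1]$ such that $\sigma_{\min}(\Pi H)\ge\alpha$. Then the same accuracy and confidence can be reached with*

$$O\!\left(\frac{K^8ks\ell}{\alpha^2}\log^3\frac{2Kk}{\alpha}\right)+n_2$$

*samples, in time $d\cdot\mathrm{poly}(K,s,\ell,1/\alpha)+O(kn_2d)$.*

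We filter the $k$ columns of $H$ in place of the $d$ coordinate vectors, and then go directly to Stage 3. The correlation $\alpha$ is allowed to tend to zero.

## 5 Subquadratic time and relationship with the light bulb problem

The only step that is quadratic in $d$ is finding which entries survive in (2) across the $d$ runs. With larger batches and unchanged thresholds, almost all entries lie far below the threshold. The survivors can then be found by the method of [16, 17, 18].

**Theorem 5.1.** *Fix $\xi>0$. In the setting of Theorem 3.1, a randomized algorithm reaches accuracy $\Delta$ with probability at least $1-2\delta$. It uses $O(n_1^{1+\xi})+n_2$ samples and time*

$$d^{\,e(\xi)}\,\mathrm{poly}(n_1^{1+\xi})+O(kn_2d),\qquad e(\xi)=\min\Big\{2-\frac{\min(\xi,1)}{20},\ \frac53+\frac2{3\xi}\Big\}.$$

**Remark.** Kumar et al. [2] also ask for time $d\cdot\mathrm{poly}(s,\log d)$. We do not achieve this from scratch, and there is a known obstacle. Let $x$ have independent uniform signs, except for one pair of coordinates with correlation $1/2$. Then $x/\sqrt2$ satisfies Assumption 2.1 with $k=1$, $s=2$ and $K=4$, and the top eigenvector reveals the pair. Finding that pair is the light bulb problem. The best exponent we know of for it is $2\omega/3\ge4/3$, where $\omega$ is the matrix multiplication exponent [17].

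## 6 Conclusion and discussion

Thresholded matrix-vector products and one small eigenproblem suffice to recover the sparse principal subspace of a general covariance. For a constant gap, the sample size matches the SDP and the final error is minimax. The intermediate vectors need not approximate their population values. It is enough that thresholding nearly preserves their projection onto the sparse subspace and does not increase a suitable norm of the remainder.

Two questions remain. Can the dependence on the gap be reduced to the $K^2$ of the SDP? Can subquadratic time be reached with only $O(s^2\log d)$ samples?

## Appendix A: Limitation

Our dependence on the inverse gap is polynomial but worse than that of the SDP, so the optimality claims concern constant $K$. The algorithm needs $k$ and upper bounds on $s$, $K$ and the sub-Gaussian parameter. We assume exact sparsity, as in [2]. Theorem 5.1 uses fast matrix multiplication, and it beats $d^2$ only when $n_1$ is at most a small power of $d$.

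## Appendix B: Concentration and denoising

**Lemma B.1 (Concentration).** *For every constant $C'$, the following holds when $C$ is large enough. Fix a unit vector $a$, a matrix $V\in\mathbb R^{d\times q}$ with $\|V\|\le1$, and $\tau\in(0,1]$. For a batch of size $B\ge C\max(q,\ell)/\tau^2$,*

$$\mathbb P\big(\|V^\top(\hat\Sigma-\Sigma)a\|>\tau\big)\le e^{-C'\ell}.$$

*Proof.* For a unit vector $z$, the product $\langle Vz,x\rangle\langle a,x\rangle$ has sub-exponential norm $O(1)$. By Bernstein's inequality, its batch average deviates from its mean by more than $\tau/2$ with probability at most $2e^{-cB\tau^2}$, for a universal $c>0$ [24, Lemma 2.7.7 and Corollary 2.8.3]. Take a union bound over a $1/2$-net of the unit sphere in $\mathbb R^q$ with at most $5^q$ points. ∎

Let $\mathcal G$ be the event that the following hold throughout Algorithm 1.

- **(G1)** In every use of (2), $\|(\hat\Sigma-\Sigma)g_{t,i}\|_\infty\le\tau\|g_{t,i}\|$.
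- **(G2)** In Stage 2, every entry of $\hat\Sigma-\Sigma$ has magnitude at most $1/(30K^{5/2}s)$.
- **(G3)** In Stage 3, every row of $(\hat\Sigma-\Sigma)Q_t$ has norm at most $\tau_t$.

Each batch is independent of the vectors it multiplies, so Lemma B.1 applies conditionally on the past. Since $s\le d$ and $\Delta\ge e^{-d}$, there are at most $\mathrm{poly}(dK)$ conditions. Thus $\mathbb P(\mathcal G)\ge1-\delta$ for large enough $C$.

**Lemma B.2 (Denoising).** *Let $y,e$ be numbers or row vectors with $\|e\|\le\tau$, and let $z=\mathrm{soft}_\tau(y+e)$. Then $\|z\|\le\|y\|$ and $\|z-y\|\le2\tau$.*

*Proof.* We have $\|z\|=(\|y+e\|-\tau)_+\le\|y\|$. Also $\|z-(y+e)\|\le\tau$, which gives the second claim. ∎

## Appendix C: The thresholded process

A *state* is a finitely supported sequence $w=(w_i)_{i\in\mathbb Z}$ of vectors in $\mathbb R^d$. Define

$$\|w\|_\beta^2=\sum_ie^{2\beta i}\|w_i\|^2,\qquad (Mw)_i=(I-A)w_i+Aw_{i-1}.$$

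We write $\|w\|$ when $\beta=0$. The projector $\Pi$ acts on each $w_i$ and commutes with $M$.

**Lemma C.1 (One population step).**

*(a) Every state satisfies $\|Mw\|^2\le\|w\|^2-\frac3{16}\sum_i\|w_{i-1}-w_i\|^2$.*

*(b) Let $\theta$ be admissible, let $a_0=\theta-\frac1{8K}$, and let $\beta\ge0$. If $\Pi w=0$, then $\|Mw\|_\beta\le e^{\beta a_0+\beta^2/8}\|w\|_\beta$.*

*Proof.* Expand each $w_i$ in an orthonormal eigenbasis of $A$. All the squared norms split over this basis. It therefore suffices to consider scalar sequences, with $A$ replaced by an eigenvalue $a$.

For (a), sum over $i$ the identity

$$\big((1-a)w_i+aw_{i-1}\big)^2=(1-a)w_i^2+aw_{i-1}^2-a(1-a)(w_{i-1}-w_i)^2,$$

and use $a(1-a)\ge3/16$.

For (b), only eigenvalues $a\le a_0$ occur. The shift $(w_i)\mapsto(w_{i-1})$ multiplies $\|\cdot\|_\beta$ by $e^\beta$. By the triangle inequality, $M$ multiplies this norm by at most

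$$1-a+ae^\beta\le1-a_0+a_0e^\beta\le e^{\beta a_0+\beta^2/8}.$$

The last step is Hoeffding's lemma. ∎

**Lemma C.2 (Main lemma for the filter).** *Let $\theta$ be admissible and suppose (G1) holds. Then $u'=\mathrm{Filter}_\theta(u;\eta,\varepsilon)$ can be written as*

$$u'=\Pi u+v+v^\perp+h,$$

*where $\Pi v=v$, $\Pi v^\perp=0$, and*

$$\|v\|\le\eta\|\Pi u\|,\qquad\|v^\perp\|\le\eta\|\Pi^\perp u\|,\qquad\|h\|\le\varepsilon\|u\|.$$

*Proof.* Let $w_t=(w_{t,i})_i$ and $g_t=(g_{t,i})_i$.

**Part I: a linear description of the run.** The argument of $\mathrm{Soft}$ in (2) is

$$(Mw_t)_i+\tfrac12(\hat\Sigma-\Sigma)g_{t,i}.$$

By (G1), Lemma B.2 applies to each entry. Thus every entry of $w_{t+1}$ is at most the corresponding entry of $Mw_t$ in magnitude. Moreover, at index $i$ the two differ by at most $2\tau\|g_{t,i}\|$.

Using the first fact off $S$ and the second on $S$, we obtain

$$w_{t+1}=D_tMw_t+f_t,\qquad\|f_t\|\le2\tau\sqrt s\,\|g_t\|. \tag{3}$$

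Here $D_t$ multiplies each entry of a state by a number in $[-1,1]$, and that number is $1$ for coordinates in $S$. The state $f_t$ is supported on indices $0\le i\le t+1$.

The map $D_t$ does not increase any norm $\|\cdot\|_\beta$. Since the range of $\Pi$ is supported on $S$, we also have $D_t\Pi=\Pi D_t=\Pi$.

Fix the realized $D_t$ and $f_t$. Then (3) is a linear recursion. Its solution is the sum of three parts, generated by $\Pi u$, by $\Pi^\perp u$, and by the terms $f_t$. We bound the output of each part.

**Part II: the component $\Pi u$.** Every $D_t$ acts as the identity on this part, so its output is $p(A)\Pi u$. For $a\ge\theta+\frac1{8K}$, Hoeffding's inequality gives

$$0\le1-p(a)\le e^{-T/(32K^2)}\le\eta .$$

Take $v=(p(A)-I)\Pi u$.

**Part III: the component $\Pi^\perp u$.** This part stays in the kernel of $\Pi$. Let $z$ be its final state and put $\beta=1/(2K)$. Lemma C.1(b) gives

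$$\|z\|_\beta\le e^{T(\beta a_0+\beta^2/8)}\|\Pi^\perp u\|.$$

Its output is $v^\perp=\sum_{i\ge\theta T}z_i$. By Cauchy–Schwarz and $1-e^{-2\beta}\ge1/(2K)$,

$$\|v^\perp\|\le\Big(\sum_{i\ge\theta T}e^{-2\beta i}\Big)^{1/2}\|z\|_\beta\le\sqrt{2K}\,e^{T(-\beta/(8K)+\beta^2/8)}\|\Pi^\perp u\|.$$

The exponent equals $-T/(32K^2)$. By (1), the bound is at most $\eta\|\Pi^\perp u\|$.

**Part IV: the terms $f_t$.** By Part I, the actual run satisfies $\|w_{t+1}\|\le\|Mw_t\|$. Summing Lemma C.1(a) over $t$ gives $\sum_t\|g_t\|^2\le\frac{16}3\|u\|^2$. Hence

$$\sum_{t<T}\|f_t\|\le2\tau\sqrt s\sqrt{16T/3}\,\|u\|\le5\tau\sqrt{sT}\,\|u\|.$$

Neither $M$ nor $D_t$ increases the unweighted norm, so the final state of this part obeys the same bound. Its output $h$ sums at most $T$ of its vectors, because $\theta>0$. Therefore $\|h\|\le5\tau T\sqrt s\,\|u\|=\varepsilon\|u\|$. ∎

## Appendix D: Stage 1, finding the support

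**Lemma D.1 (Main result of Stage 1).** *On $\mathcal G$, we have $|F|\le3Ks$ and*

$$\nu:=\sum_{j\notin F}\|\Pi e_j\|^2\le\frac1{100K^2}.$$

*Proof.* The size bound follows from $|\Theta|\le3K$. Fix an admissible $\theta\in\Theta$ and a coordinate $j$. Write $\eta_r=2^{-r}/20$ and $\varepsilon_r=2^r\varepsilon_0$. Since $2^m\le2\varepsilon_0^{-1/3}$,

$$\sum_{r\le m}\eta_r\le\frac1{20},\qquad\sum_{r\le m}\varepsilon_r\le4\varepsilon_0^{2/3}\le\frac1{40}.$$

Put $a=\|\Pi e_j\|$, $P=\max_{0\le r\le m}\|\Pi u_r\|$ and $b_r=\|\Pi^\perp u_r\|$. Lemma C.2 gives

$$b_r\le(\eta_r+\varepsilon_r)b_{r-1}+\varepsilon_rP\le b_{r-1}/8+\varepsilon_rP.$$

Thus $b_r\le8^{-r}+P/40$, and so $\|u_r\|\le8^{-r}+2P$.

Now apply Lemma C.2 to the component in the range of $\Pi$. For every $r\le m$,

$$\|\Pi u_r-\Pi e_j\|\le\sum_{q=1}^m\Big(\eta_qP+\varepsilon_q(8^{1-q}+2P)\Big)\le\frac P{10}+3\varepsilon_0 .$$

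It follows that $P\le\frac{10}9(a+3\varepsilon_0)$. Since $8^{-m}\le\varepsilon_0$, we conclude that

$$\|u_m-\Pi e_j\|\le\frac P8+4\varepsilon_0\le\frac a6+5\varepsilon_0. \tag{4}$$

If $j\notin S$, then $a=0$, and (4) shows that $j\notin F_\theta$. Hence $F_\theta\subseteq S$, so $F_\theta$ is included in $F$.

If $j\notin F_\theta$, then (4) gives $\frac56a-5\varepsilon_0\le5\varepsilon_0$, that is, $a\le12\varepsilon_0$. Therefore $\nu\le144s\varepsilon_0^2\le1/(100K^2)$. ∎

## Appendix E: Stage 2, learning the subspace

We use the curvature inequality of Vu and Lei [5], with a matching upper bound. For orthonormal $Q\in\mathbb R^{d\times k}$,

$$\frac{\mathrm{dist}(Q)^2}{K}\le\mathrm{tr}\big(\Sigma(\Pi-QQ^\top)\big)\le\mathrm{dist}(Q)^2. \tag{5}$$

To verify it, let $p_i\in[0,1]$ be the diagonal entries of $QQ^\top$ in an eigenbasis of $\Sigma$. The middle expression is $\sum_{i\le k}\lambda_i(1-p_i)-\sum_{i>k}\lambda_ip_i$. Both $\sum_{i\le k}(1-p_i)$ and $\sum_{i>k}p_i$ equal $\mathrm{dist}(Q)^2$. Now use the eigengap and $0\le\lambda_i\le1$.

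**Lemma E.1 (Main result of Stage 2).** *On $\mathcal G$, we have $\mathrm{dist}(Q_0)^2\le1/(4K)$.*

*Proof.* Let $U$ be an orthonormal basis for the range of $\Pi$. Let $U_F$ be $U$ with the rows outside $F$ set to zero. Then $\|U-U_F\|_F^2=\nu<1$, so $U_F$ has rank $k$ and $|F|\ge k$. An orthonormal basis $Q'$ of its range satisfies

$$\mathrm{dist}(Q')^2=\|(I-Q'Q'^\top)U\|_F^2\le\nu .$$

By (G2) and $|F|\le3Ks$, we have $\zeta:=\|(\hat\Sigma-\Sigma)_{FF}\|_F\le1/(10K^{3/2})$.

Both $Q_0$ and $Q'$ are supported on $F$, and $Q_0$ maximizes $\mathrm{tr}(Q^\top\hat\Sigma Q)$ among such orthonormal matrices. Write $y=\mathrm{dist}(Q_0)$. Then (5) yields

$$\frac{y^2}K\le\nu+\mathrm{tr}\big((\hat\Sigma-\Sigma)(Q_0Q_0^\top-Q'Q'^\top)\big)\le\nu+\sqrt2\,\zeta\,(y+\sqrt\nu).$$

Multiply by $K$ and apply $\sqrt2\,ab\le a^2+b^2/2$ twice, with $a=K\zeta$. This gives $y^2\le3K\nu+4K^2\zeta^2\le0.07/K$. ∎

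## Appendix F: Stage 3, final convergence

**Lemma F.1 (Main result of Stage 3).** *On $\mathcal G$, every iterate has rank $k$ and satisfies $\mathrm{dist}(Q_t)\le R_t$.*

*Proof.* The case $t=0$ is Lemma E.1. Assume the claim for $t$, and let $Y=\mathrm{Soft}_{\tau_t}(\hat\Sigma Q_t)$. Let $Z$ agree with $\Sigma Q_t$ on the rows in $S$ and with $Y$ on the other rows. By (G3) and Lemma B.2,

$$\|Y-Z\|_F\le2\tau_t\sqrt s=\frac{R_t}{4K},\qquad\|Z\|_F\le\|\Sigma Q_t\|_F .$$

Also $\Pi Z=\Pi\Sigma Q_t$. Pythagoras' theorem therefore gives

$$\|\Pi^\perp Z\|_F\le\|\Pi^\perp\Sigma Q_t\|_F\le\lambda_{k+1}R_t.$$

Put $\Lambda=\lambda_k-\frac1{2K}\in(0,1]$. Then

$$\|\Pi^\perp Y\|_F\le R_t\Big(\lambda_{k+1}+\frac1{4K}\Big)\le R_t\Big(\Lambda-\frac1{4K}\Big).$$

On the other hand, $R_t^2\le1/(4K)$ and $\lambda_k\le1$, so

$$\sigma_{\min}(Y)\ge\sigma_{\min}(\Pi\Sigma Q_t)-\frac{R_t}{4K}\ge\lambda_k\sqrt{1-R_t^2}-\frac1{4K}\ge\Lambda .$$

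Thus $Y$ has rank $k$, and

$$\mathrm{dist}(Q_{t+1})\le\frac{\|\Pi^\perp Y\|_F}{\sigma_{\min}(Y)}\le R_t\Big(1-\frac1{4K\Lambda}\Big)\le R_{t+1}.\qquad∎$$

## Appendix G: Proof of the main theorem

On $\mathcal G$, Lemma F.1 and the stopping rule give $\|QQ^\top-\Pi\|_F^2\le2R_t^2\le\Delta$. It remains to count samples and operations.

Round $r$ of Stage 1 has

$$T_r=O\big(K^2(r+\log2K)\big),\qquad B_r=O\big(4^{-r}T_r^2K^2s^2\ell\big).$$

Every fixed power of $\log2K$ is $O(K)$. Hence

$$\sum_rT_rB_r=O(K^9s^2\ell),\qquad\sum_rT_r^2B_r=O(K^{11}s^2\ell).$$

The first sum counts the samples. Each of the at most $3Kd$ runs makes $O(T_r^2)$ products of cost $O(B_rd)$ in round $r$. So Stage 1 takes time $O(K^{12}s^2\ell d^2)=O(K^3n_1d^2)$. Stage 2 fits within both bounds.

Step $t$ of Stage 3 uses $O(K^2s(k+\ell)/R_t^2)$ samples. The numbers $R_t^{-2}$ grow with ratio $(1-\frac1{4K})^{-2}$, and those used are below $2/\Delta$. Their sum is $O(K/\Delta)$, which gives $n_2$. Each sample costs $O(kd)$ operations, and this dominates the cost of orthonormalization. ∎

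## Appendix H: Transfer learning

*Proof of Theorem 4.1.* Put $\eta=\varepsilon=\alpha/(8K\sqrt k)$. For each $\theta\in\Theta$, apply $\mathrm{Filter}_\theta(\cdot\,;\eta,\varepsilon)$ to the columns of $H$, using shared batches. Call the result $Y_\theta$. If it has rank $k$, let $Q_\theta$ be an orthonormal basis of its range.

By (1), $T=O(K^2\log(2Kk/\alpha))$. The sample count is $TB=O(T^3s\ell/\varepsilon^2)$, as claimed.

For an admissible $\theta$, Lemma C.2 gives $\|Y_\theta-\Pi H\|_F\le2\varepsilon\sqrt k=\alpha/(4K)$. Hence $\sigma_{\min}(Y_\theta)\ge3\alpha/4$ and $\mathrm{dist}(Q_\theta)\le1/(3K)$.

Next draw $O(k^2K^4\ell)$ fresh samples, which is within the budget because $k\le s$. Apply Lemma B.1 to each column of each candidate, with accuracy $1/(16kK^2)$. Every trace $\mathrm{tr}(Q_\theta^\top\hat\Sigma Q_\theta)$ is then within $1/(16K^2)$ of its mean. Let $Q_0$ be the candidate with the largest empirical trace. By (5),

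$$\frac{\mathrm{dist}(Q_0)^2}K\le\frac1{9K^2}+\frac1{8K^2}\le\frac1{4K^2}.$$

So the induction in Lemma F.1 applies from $Q_0$, and we finish with Stage 3.

Since $\alpha\ge1/d$, there are again $\mathrm{poly}(dK)$ concentration conditions, and they all hold with probability at least $1-\delta$. Only $O(Kk)$ vectors are filtered, which gives the running time. ∎

## Appendix I: Subquadratic time

Let $\mathrm{MM}(N,L)$ be the cost of multiplying an $N\times L$ matrix by an $L\times N$ matrix. We use two published bounds:

- $\mathrm{MM}(N,N^{0.17})\le N^2\,\mathrm{polylog}\,N$ [19].
- $\mathrm{MM}(N,N)=O(N^{2.5})$ [20].

The next lemma follows the argument of [16, 17, 18]. We prove the version we need.

**Lemma I.1 (Finding large inner products).** *Let $a_1,\dots,a_d,b_1,\dots,b_d\in\mathbb R^B$ with $B\ge2$, and let $\rho>0$ and $W>1$. Suppose at most $dB$ pairs have $|\langle a_i,b_j\rangle|>\rho/W$. Let $h\le d$ and $q$ be positive integers with $W^q\ge4h$. With probability at least $1-\delta'$, all pairs with $|\langle a_i,b_j\rangle|\ge\rho$ can be listed in time*

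$$O\Big(\big(\mathrm{MM}(\lceil d/h\rceil,B^q)+dB^q\big)\log\frac{2d}{\delta'}+dB^2h^2\Big).$$

*Proof.* Split $[d]$ into $\lceil d/h\rceil$ groups of size at most $h$. Draw independent uniform signs $\sigma_i,\sigma'_j$. For groups $I,J$, define

$$Z_{IJ}=\sum_{i\in I,\,j\in J}\sigma_i\sigma'_j\langle a_i,b_j\rangle^q=\Big\langle\sum_{i\in I}\sigma_ia_i^{\otimes q},\ \sum_{j\in J}\sigma'_jb_j^{\otimes q}\Big\rangle .$$

Forming the tensors costs $O(dB^q)$. One matrix product then gives every $Z_{IJ}$.

If all inner products in a block $I\times J$ have magnitude at most $\rho/W$, then $\mathbb EZ_{IJ}^2\le h^2(\rho/W)^{2q}$. Hence $\mathbb P(|Z_{IJ}|\ge\rho^q)\le1/16$.

Suppose instead that the block contains a pair with $|\langle a_i,b_j\rangle|\ge\rho$. Condition on all signs except $\sigma_i$ and $\sigma'_j$. The average of $\sigma_i\sigma'_jZ_{IJ}$ over the four remaining choices is $\langle a_i,b_j\rangle^q$. Hence $\mathbb P(|Z_{IJ}|\ge\rho^q)\ge1/4$.

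Repeat $O(\log(2d/\delta'))$ times, and flag a block if $|Z_{IJ}|\ge\rho^q$ in at least one eighth of the trials. By Hoeffding's inequality, with probability at least $1-\delta'$ we flag every block of the second kind and none of the first. At most $dB$ blocks are then flagged. Search each directly in $O(h^2B)$ time. ∎

*Proof of Theorem 5.1.* Let $W^2=\lceil n_1^\xi\rceil$. Multiply every Stage 1 batch size by $W^2$ and keep the thresholds unchanged. By Lemma B.1, with probability at least $1-\delta$ the event $\mathcal G$ holds with (G1) strengthened to

$$\|(\hat\Sigma-\Sigma)g\|_\infty\le\tau\|g\|/W. \tag{6}$$

The correctness proof is unchanged. We show how to compute the same iterates faster.

**Part I: reduction to Lemma I.1.** Fix $\theta$, a round, a step $t$ and an index $i$. Let $X\in\mathbb R^{B\times d}$ hold the enlarged batch. For a run with $g=g_{t,i}\ne0$, put

$$a_j=\frac{Xe_j}{\sqrt B},\qquad b=\frac{Xg}{\sqrt B\,\|g\|},\qquad\text{so that}\qquad\langle a_j,b\rangle=\frac{(\hat\Sigma g)_j}{\|g\|}.$$

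If $g=0$, put $b=0$. The $d$ runs supply $d$ vectors $b$.

A coordinate $j$ outside the supports of $w_{t,i}$ and $w_{t,i-1}$ survives in (2) only if $|\langle a_j,b\rangle|>2\tau$. Since $\|\Sigma g\|\le\|g\|$, at most $W^2/\tau^2\le B$ coordinates have $|(\Sigma g)_j|>\tau\|g\|/W$. By (6), all the others have $|\langle a_j,b\rangle|\le2\tau/W$. So Lemma I.1 with $\rho=2\tau$ finds every new nonzero coordinate.

Each product adds at most $B$ coordinates to those used by its run. All stored vectors therefore have $\mathrm{poly}(n_1^{1+\xi})$ nonzero entries. Forming the vectors $b$ and updating the existing entries costs $d\cdot\mathrm{poly}(n_1^{1+\xi})$.

There are $\mathrm{poly}(n_1)$ calls to Lemma I.1. We divide a failure probability of $\delta$ equally among them. Stage 2 uses only the coordinates in $F$ and costs $\mathrm{poly}(n_1)$.

**Part II: choice of group size.** We have $B\le W^2n_1\le W^\kappa$, where $\kappa=2+2/\xi$. For the least $q$ with $W^q\ge4h$, this gives

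$$B^q\le B\,(4h)^\kappa .$$

First let $\xi'=\min(\xi,1)$ and $h=\lfloor d^{\xi'/40}\rfloor$. Since $\kappa\le4/\xi'$, we have $B^q=O(Bd^{0.1})$. Split the inner dimension into $O(B)$ pieces of length at most $d^{0.1}\le(d/h)^{0.17}$. The rectangular bound gives cost $Bd^{2-\xi'/20}\,\mathrm{polylog}\,d$ for the matrix product. The terms $dB^q$ and $dB^2h^2$ are $O(B^2d^{1.1})$.

Alternatively, let $h=\lfloor d^{1/3}\rfloor$. Then $B^q=O(Bd^{2/3+2/(3\xi)})$. The product splits into $O(Bd^{2/(3\xi)})$ square products of side $O(d^{2/3})$, each costing $O(d^{5/3})$. The terms $dB^q$ and $dB^2h^2$ are $O(B^2d^{5/3+2/(3\xi)})$.

Use the better of the two choices. All logarithmic factors are absorbed into $\mathrm{poly}(n_1)$ because $n_1\ge\ell$. Adding the cost of Stage 3 proves the theorem. ∎
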